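# A Sharp Threshold for the Barrier Parameter in a Stochastic-Gradient-based Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic interior-point algorithm of Curtis, Kungurtsev, Robinson, and Wang for bound-constrained optimization shortens any step that would leave a prescribed inner neighborhood of the feasible region. Its known KKT guarantee requires a barrier parameter $\mu_k$ that vanishes more slowly than the step size. This paper determines how fast $\mu_k$ may vanish when the steps are scaled with the Hessian of the barrier. For step sizes of order $k^{-a}$ with $a\in(\frac12,1)$, the threshold does not depend on the step size. Sequences as small as $\mu_k=\exp(-k^{o(1)})$ are admissible, with one finite-variance gradient estimate per iteration and no knowledge of problem constants. If instead $\mu_k=\exp(-k^b)$ for any $b\in(0,1]$, then the algorithm can converge to the maximizer of a linear function of one variable. The neighborhoods are essential: with a fixed fraction-to-the-boundary rule in their place, failure can occur for $\mu_k=k^{-b}$ with any $b>2a$.

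## 1 Introduction

An interior-point method has to shorten steps that come too close to the boundary. When the search direction is computed from a stochastic gradient estimate, the amount of shortening depends on the sample, so an unbiased direction produces a biased step. A natural precaution is to keep the barrier parameter large relative to the step size.

Following an early proposal in [2], Curtis, Kungurtsev, Robinson, and Wang [6] obtained a convergence guarantee in this regime. Their algorithm prescribes barrier parameters $\mu_k$ and margins $\theta_k$, and it uses a ratio test to keep the iterates at distance at least $\theta_k$ from the bounds. Their stochastic analysis takes $\mu_k=\mu_1k^{t_\mu}$ with $t_\mu\in(-1,-\frac12)$, assumes a known bound on the noise, and confines the step lengths to narrow prescribed intervals. It gives a $\liminf$ result in a norm defined by the scaling matrices. This yields stationarity when those matrices are bounded, in which case the step sizes are $o(\mu_k)$.

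The experiments in [6], however, use the plain ratio test and an unbounded scaling that contains the Hessian of the barrier. We ask: *with this scaling and these neighborhoods, how fast may the barrier parameter vanish?*

We have not found this question in the literature. The extension to nonlinear constraints in [4] retains the bounded noise and the coupling between step size and barrier parameter. The methods in [10, 11] use normalized steps, momentum or growing batches, and polynomially decaying barrier parameters. Those in [5, 9] reduce the barrier parameter after a stationarity test, which calls for increasingly accurate estimates. Barrier metrics are known to create spurious stationary points on the boundary [3, 7]. Our results determine when the noisy iteration leaves such points.

### 1.1 Contributions

We consider step sizes $\alpha_k=\alpha_1k^{-a}$ with $a\in(\frac12,1)$ and prove the following.

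(i) Shortened steps are rare. Unless a sample is unusually large or the margin shrinks substantially, a bound that blocks a step cannot block again for order $1/\alpha_k$ iterations (Lemma 3.1).

(ii) Among the first $K$ iterates, the expected number that are not $\epsilon$-stationary is $O(K^a(\log(1/\theta_K))^c)$ for a constant $c$ (Theorem 3.4). Hence barrier parameters as small as $\exp(-k^{o(1)})$ are admissible. For convex or real-analytic objectives, which include both models tested in [6], *every* limit point is then almost surely a KKT point (Theorem 3.5).

(iii) If such a sequence $\{\mu_k\}$ varies slowly and the iterates converge, then each strongly active variable approaches its bound at the exact rate $\mu_k$ (Theorem 3.6). This rate can be faster than any power of $k$.

(iv) The threshold is sharp. Among sequences with bounded consecutive ratios, a guarantee of asymptotic stationarity holds if and only if
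$$\liminf_{k\to\infty}\frac{\log\log(1/\mu_k)}{\log k}=0$$
(Corollary 4.2). In particular, the geometric decrease familiar from deterministic methods is not admissible.

(v) With the same scaling, a fixed fraction-to-the-boundary rule can fail as soon as $\mu_k$ is polynomially smaller than $\alpha_k^2$ (Proposition 4.3).

Our analysis is limited to finite bounds and excludes $a=1$. The step sizes are prescribed, whereas those in the experiments of [6] depend on the iterate. The exponent $c$ in (ii) depends on $\epsilon$ and on the noise, so we do not claim an improved complexity bound in $\epsilon$.

### 1.2 Notation

We write $\|\cdot\|$ for the 2-norm and $\|v\|_A^2:=v^TAv$. The $i$th element of $x_k$ is $x_{k,i}$. The expression $\{\mu_k\}\searrow0$ means that the sequence is positive, nonincreasing, and vanishing. Given a filtration $\{\mathcal F_k\}$, we use $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k$.

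The letter $C$ denotes a positive constant that may change from line to line. It may depend on the problem, the parameter sequences, and a tolerance $\epsilon$, but not on an iteration index. Constants in statements about a single run may depend on the run.

### 1.3 Organization

Section 2 states the problem and the algorithm. Section 3 proves the convergence guarantees. Section 4 gives the counterexamples and the resulting characterization, and Section 5 concludes.

## 2 Algorithm

Given $l,u\in\mathbb R^n$ with $\Delta:=\min_i(u_i-l_i)>0$, consider
$$\min_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad x\in\mathcal B:=[l,u].$$

**Assumption 2.1.** The function $f$ is continuously differentiable on an open set containing $\mathcal B$, and $\nabla f$ is Lipschitz over $\mathcal B$ with constant $\ell$.

As in the experiments of [6], we measure stationarity by
$$\chi(x):=\|x-\operatorname{proj}_{\mathcal B}(x-\nabla f(x))\|_\infty .$$
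This function is Lipschitz over $\mathcal B$ and vanishes exactly at the KKT points. We call the $2n$ numbers $x_i-l_i$ and $u_i-x_i$ the *slacks* of $x$. The neighborhood $\mathcal N(\theta)$ is the set of points whose slacks are all at least $\theta$.

At an iterate $x_k$, define
$$y_{k,i}:=\frac{\mu_k}{x_{k,i}-l_i},\qquad z_{k,i}:=\frac{\mu_k}{u_i-x_{k,i}},\qquad h_{k,i}:=\lambda+\frac{y_{k,i}^2+z_{k,i}^2}{\mu_k},$$
where $\lambda>0$ is fixed. The gradient of the log-barrier-augmented objective is $\nabla f(x_k)-y_k+z_k$. The matrix $H_k:=\operatorname{diag}(h_k)$ is $\lambda I$ plus the Hessian of the barrier term. The following is [6, Algorithm 1] with the scaling of [6, Section 5.2] and with the ratio test capped only by one.

> **Algorithm 1.** Given $x_1\in\mathcal N(\theta_0)$, for $k=1,2,\dots$:
>
> 1. Obtain a gradient estimate $g_k$. Set $q_k\gets g_k-y_k+z_k$ and $d_k\gets-H_k^{-1}q_k$.
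> 2. Set $\gamma_k\gets\max\{\gamma\in[0,1]:x_k+\gamma\alpha_kd_k\in\mathcal N(\theta_k)\}$.
> 3. Set $x_{k+1}\gets x_k+\gamma_k\alpha_kd_k$.

**Assumption 2.2.** For all $k$, the iterate $x_k$ is $\mathcal F_k$-measurable, $g_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E_k[g_k]=\nabla f(x_k)$, and $\mathbb E_k\|g_k\|^2\le\sigma^2<\infty$.

Let $\kappa\in[1,\infty]$ be an almost-sure bound for all $\|g_k\|_\infty$. The value $\kappa=\infty$ is always allowed.

**Parameter Rule 2.1.** The step sizes are $\alpha_k=\alpha_1k^{-a}$ with $\alpha_1>0$ and $a\in(\frac12,1)$. The prescribed sequences $\{\mu_k\}_{k\ge1}\searrow0$ and $\{\theta_k\}_{k\ge0}\searrow0$ satisfy $\mu_k=O(k^{-1/2})$, $\theta_0\le\Delta/6$, and
$$Y_k:=\mu_k/\theta_{k-1}\ge\min\{k^{1/4},4\kappa\}.$$

The rule places no lower bound on $\mu_k$. The choice $\theta_{k-1}=k^{-1/4}\mu_k$ needs no information about $f$ or the noise. If a finite $\kappa$ is known, then $Y_k$ may be constant, as in [6]. The speed of decay enters our bounds through
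$$\Lambda_k:=1+\log_2(\theta_0/\theta_k).$$

**Remark 2.1.** The threshold has a simple informal explanation. Suppose that $\mu_k\ll\alpha_k^2$ and that a slack $s$ ought to grow. In the range $\mu_k/\alpha_k\ll s\ll\alpha_k$, one sample of the wrong sign sends $s$ back to $\theta_k$. A sample of the right sign roughly squares $\alpha_ks/\mu_k$. Crossing this range therefore takes about $\log_2\log(1/\mu_k)$ consecutive favorable samples, while the longest favorable run among $k$ samples has length of order $\log k$.

## 3 Convergence Analyses

Assumptions 2.1 and 2.2 and Parameter Rule 2.1 hold throughout this section.

### 3.1 Preliminary Results

We say that iteration $k$ is *cut* if $\gamma_k<1$, and we set $p_k:=\mathbb P_k[\gamma_k<1]$. In a cut iteration some slack *blocks*, meaning that it is strictly decreasing along $d_k$ and equals $\theta_k$ at $x_{k+1}$.

We call $g_k$ *large* if $\|g_k\|_\infty>Y_k/4$. By Markov's inequality,
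$$\mathbb P_k[g_k\text{ is large}]\le16\sigma^2k^{-1/2}.\tag{1}$$
Our first lemma bounds the number of cuts along every run.

**Lemma 3.1.** For all $j\le k$, the number of cut iterations in $\{j,\dots,k\}$ is at most
$$2n\Big(1+3\sum_{t=j}^k\alpha_t+\log_2\frac{\theta_{j-1}}{\theta_k}+\#\{t\in\{j,\dots,k\}:g_t\text{ is large}\}\Big).$$
Consequently, $\sum_{k=1}^K\mathbb E[p_k]\le C(K^{1/2}+\Lambda_K)$ for all $K$.

*Proof.* Consider a lower slack $s_t:=x_{t,i}-l_i$; upper slacks are symmetric. Drop the index $i$ and put $V_t:=\min\{1,\log_2(s_t/\theta_{t-1})\}\in[0,1]$. Let $I_t$ indicate that this slack blocks in iteration $t$. We claim that
$$I_t+V_{t+1}-V_t\le3\alpha_t+\log_2(\theta_{t-1}/\theta_t)+\mathbf 1\{g_t\text{ is large}\}.\tag{2}$$
Blocking gives $V_{t+1}=0$, so $I_t+V_{t+1}\le1$ always. This proves (2) if $g_t$ is large or $V_t=1$.

In the remaining case $s_t<2\theta_{t-1}$, and the opposite slack is at least $\Delta-2\theta_{t-1}\ge4\theta_{t-1}$. Thus $y_t>Y_t/2$ and $z_t\le Y_t/4$, which give
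$$0<y_t-z_t-g_t\le\tfrac32y_t.$$
Hence $I_t=0$. Since $h_ts_t\ge y_t$, we also have $s_{t+1}\le(1+\frac32\alpha_t)s_t$, and (2) follows.

Summing (2) over $t$ and over the $2n$ slacks proves the first conclusion. The second follows from (1) and $a>\frac12$. ∎

The next lemma bounds the bias in terms of $p_k$. Define
$$b_k:=\mathbb E_k[\gamma_kq_k]-\nabla f(x_k),\qquad m_k:=\gamma_kd_k-\mathbb E_k[\gamma_kd_k],$$
and let $Q_k:=\|\nabla f(x_k)\|_{H_k^{-1}}^2$ and $D_k:=\|b_k\|_{H_k^{-1}}^2$.

**Lemma 3.2.** For all $k$, one has $D_k\le C(p_k+\mu_k)$, $\mathbb E_k\|m_k\|^2\le\mathbb E_k\|d_k\|^2\le C$, and
$$f(x_{k+1})\le f(x_k)-\tfrac12\alpha_kQ_k+\tfrac12\alpha_kD_k+\alpha_k\nabla f(x_k)^Tm_k+\tfrac\ell2\alpha_k^2\|d_k\|^2.\tag{3}$$
Moreover, for all $j>k$,
$$\|x_j-x_k\|^2\le\frac4\lambda\Big(\sum_{t=k}^{j-1}\alpha_t\Big)\sum_{t=k}^{j-1}\alpha_t(Q_t+D_t)+2\Big\|\sum_{t=k}^{j-1}\alpha_tm_t\Big\|^2.\tag{4}$$

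*Proof.* Since $(y_{k,i}-z_{k,i})^2\le\mu_kh_{k,i}$, we have $\|y_k-z_k\|_{H_k^{-1}}^2\le n\mu_k$. Together with $H_k\succeq\lambda I$, this gives
$$\|d_k\|\le\|g_k\|/\lambda+\sqrt{n\mu_k/\lambda},$$
and the second-moment bounds follow. Next,
$$b_k=-\mathbb E_k[(1-\gamma_k)g_k]-\mathbb E_k[\gamma_k](y_k-z_k),$$
so the Cauchy–Schwarz inequality yields $D_k\le2\sigma^2p_k/\lambda+2n\mu_k$. Finally,
$$x_{k+1}-x_k=-\alpha_kH_k^{-1}(\nabla f(x_k)+b_k)+\alpha_km_k.$$
Substituting this identity into the quadratic upper bound for $f$ and using Young's inequality gives (3). Summing it and using the Cauchy–Schwarz inequality gives (4). ∎

### 3.2 Arbitrary Decay Rates

Inequality (3) controls only $Q_k$, which can be small near the boundary even when $\chi(x_k)$ is not. We now show that the algorithm leaves any nonstationary point with probability at least a negative power of $\Lambda_K$.

Given $K,W\in\mathbb N$, call an index $k$ *calm* if
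$$K/2<k\le K-W,\qquad\mu_k\le2\mu_{k+W},\qquad\theta_{k-1}\le2\theta_{k+W}.$$

**Lemma 3.3.** Let $\epsilon\in(0,1]$ and $\delta:=\epsilon/(2\max\{1,\ell\})$. There exist positive constants $C_0,c_0,c_1,K_0$ with the following property. If $K\ge K_0$, $\Lambda_K\le K^{1/4}$, $W:=\lceil C_0\Lambda_K/\alpha_K\rceil$, and $k$ is calm, then on the event $\{\chi(x_k)\ge\epsilon\}$ one has
$$\mathbb P_k\Big[\max_{k\le j\le k+W}\|x_j-x_k\|\ge\delta\Big]\ge c_0\Lambda_K^{-c_1}.$$

*Proof.* Write $\alpha:=\alpha_K$, $\Lambda:=\Lambda_K$, and $\mu:=\mu_{k+W}$. We choose $C_0$ at the end so that all iterations considered lie in $\{k,\dots,k+W-1\}$. No other constant depends on $C_0$.

Condition on $\mathcal F_k$. By symmetry between the bounds, we may assume that some $i$ has $\nabla_if(x_k)\le-\epsilon$ and $u_i-x_{k,i}\ge\epsilon$. Drop the index $i$ and put $s_j:=x_{j,i}-l_i$. Let $T$ be the first $j\ge k$ with $\|x_j-x_k\|\ge\delta$.

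*Step 1: a normalized recursion.* For $j<T$ we have $\alpha_j\in[\alpha,2\alpha]$, $\mu_j\in[\mu,2\mu]$, $\nabla_if(x_j)\le-\epsilon/2$, and $u_i-x_{j,i}\ge\epsilon/2$. For large $K$, it follows that $z_j\le\epsilon/4$ and
$$\lambda+\mu/s_j^2\le h_j\le2(\lambda+\mu/s_j^2).$$
Hence there is an $\mathcal F_j$-measurable $\beta_j\in[\frac12,2]$ such that
$$s_{j+1}=s_j\Big(1+\frac{\gamma_j\xi_j}{N(s_j)}\Big),\quad N(s):=\frac{\lambda s^2+\mu}{\alpha(s+\mu)},\quad\xi_j:=\beta_j\frac{y_j-z_j-g_j}{1+\mu/s_j}.\tag{5}$$
Since $\mu/s_j\le y_j\le2\mu/s_j$,
$$\mathbb E_j[\xi_j]\ge\nu:=\epsilon/8,\qquad\mathbb E_j[\xi_j^2]\le\bar\sigma^2:=8(9+\sigma^2).\tag{6}$$
With $\psi(s):=\alpha\min\{s/\mu,1/(\lambda s)\}$, the definition of $N$ gives, for $0<s\le u_i-l_i$,
$$\tfrac12\psi(s)\le1/N(s)\le\alpha+\psi(s),\qquad N(s)\le(\lambda s+1)/\alpha\le C/\alpha.\tag{7}$$
Also, the derivative of $\log(s/N(s))$ with respect to $\log s$ lies in $(-1,2)$. Thus $s/N(s)$ changes by a factor of at most four when $s$ changes by a factor of at most two.

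*Step 2: doubling the slack.* Consider a stopping time $t<T$ with $N:=N(s_t)\ge1$, and let $L:=\lceil16N/\nu\rceil$. A *stage* begins at $t$ and ends at the first $t'>t$ for which $t'=T$, or $s_{t'}\notin(s_t/2,2s_t)$, or $t'=t+L$. It *succeeds* if $t'=T$ or $s_{t'}\ge2s_t$.

For $t\le j<t'$, Step 1 gives $N(s_{j+1}-s_j)/s_t=w_j\gamma_j\xi_j$ with an $\mathcal F_j$-measurable $w_j\in[\frac14,4]$. By (6),
$$\mathbb E_j[\gamma_j\xi_j]\ge\nu-\bar\sigma\sqrt{p_j}\ge\frac\nu2-\frac{\bar\sigma^2p_j}{2\nu}.$$
Therefore
$$\frac{N(s_{t'}-s_t)}{s_t}\ge\frac\nu8(t'-t)-S-|M|,\qquad S:=\frac{2\bar\sigma^2}{\nu}\sum_{j=t}^{t'-1}p_j,\tag{8}$$
where $M$ is a stopped martingale with $\mathbb E_t[M^2]\le16\bar\sigma^2L$. Lemma 3.1, (1), and calmness give $\mathbb E_t[S]\le C(1+LK^{-1/2})$.

If the stage fails, then either the left side of (8) is at most $-N/2$, or it is less than $N$ and $t'-t=L$. In both cases $S+|M|\ge N/2$. Markov's inequality for $S$ and Chebyshev's inequality for $M$ bound the conditional probability of this event by $C(1/N+K^{-1/2})$. By (7), there is thus a constant $C_1$ with
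$$\mathbb P_t[\text{the stage fails}]\le C_1\big(\psi(s_t)+K^{-1/2}\big).\tag{9}$$

*Step 3: small and large slacks.* Put
$$R:=\max\{2,8C_1\},\qquad s_-:=\frac{\mu}{R\alpha},\qquad s_+:=\frac{R\alpha}{\lambda}.$$
If $s\le s_-$ or $s\ge s_+$, then $\psi(s)\le1/R$, so $N(s)\ge1$ for large $K$.

From a slack at most $s_-$, run consecutive stages until one fails, $T$ is reached, or a stage ends with the slack above $s_-$. The starting slacks at least double and lie in $[\theta_K,u_i-l_i]$, so there are at most $C\Lambda$ stages. Since $\psi(s)\le\alpha s/\mu$, the values of $\psi$ at these slacks sum to at most $2/R$. By (9), the conditional probability of a failure is at most
$$2C_1/R+C\Lambda K^{-1/2}\le\tfrac12$$
for large $K$.

From a slack at least $s_+$, run stages until one fails or $T$ is reached. Using $\psi(s)\le\alpha/(\lambda s)$, the same argument shows that $T$ is reached within $C\Lambda$ stages with conditional probability at least $\frac12$.

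*Step 4: intermediate slacks.* It remains to cross $(s_-,s_+)$, if this interval is nonempty. Call iteration $j<T$ *good* if $\xi_j\ge\nu/2$ and the gradient estimate is not large. By (6),
$$\nu\le\nu/2+\bar\sigma\,\mathbb P_j[\xi_j\ge\nu/2]^{1/2}.$$
Together with (1), this shows for large $K$ that an iteration is good with conditional probability at least $\bar p:=\nu^2/(8\bar\sigma^2)$.

A good iteration does not decrease the slack. If it is not cut, then (5) and (7) give
$$s_{j+1}\ge s_j+\tfrac14\nu\alpha\min\{s_j^2/\mu,\ 1/\lambda\}.\tag{10}$$
Consider a run of consecutive good iterations with $s_j\in(s_-,s_+)$. At most $4R/\nu+1$ of its uncut iterations have the minimum in (10) equal to $1/\lambda$. In its other uncut iterations, $\zeta_j:=\nu\alpha s_j/(4\mu)$ satisfies
$$\zeta_{j+1}\ge\zeta_j+\zeta_j^2.$$
Throughout the run, $\nu/(4R)<\zeta_j\le C/\theta_K\le C2^\Lambda$. A bounded number of these iterations brings $\zeta_j$ above two, after which each one at least squares it. The run therefore contains at most $C_2+\log_2\Lambda$ uncut iterations, for some constant $C_2$.

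Let $J:=\lceil C_2+\log_2\Lambda\rceil+16n+1$. For large $K$ we have $J\alpha\le1$, so Lemma 3.1 permits at most $16n$ cuts among $J$ consecutive good iterations. Hence $T$, or a slack at least $s_+$, is reached within $J$ iterations with conditional probability at least $\bar p^{\,J}$.

*Step 5: conclusion.* Apply the first part of Step 3, then Step 4, then the second part of Step 3, skipping any part that is not needed. By (7), the iterations allotted to these parts number at most $C\Lambda/\alpha$ in total, which fixes $C_0$. Thus $T\le k+W$ with conditional probability at least $\bar p^{\,J}/4$. This proves the lemma with $c_1:=\log_2(1/\bar p)$. ∎

Inequalities (3) and (4) limit how often the iterates can move by $\delta$. Comparing this limit with Lemma 3.3 gives our main estimate.

**Theorem 3.4.** For each $\epsilon\in(0,1]$, there exist positive constants $C$ and $c$ such that
$$\sum_{k=1}^K\mathbb P[\chi(x_k)\ge\epsilon]\le C\Lambda_K^cK^a\quad\text{for all }K\in\mathbb N.$$

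*Proof.* Let $c:=c_1+2$. Since $\{\Lambda_K\}$ is nondecreasing, it suffices to bound the sum over $K/2<k\le K$ and then add over dyadic blocks. The bound is trivial if $K<K_0$ or $\Lambda_K>K^{1/4}$, so assume otherwise and take $W$ from Lemma 3.3.

Telescoping gives
$$\sum_{k\le K-W}\log_2(\theta_{k-1}/\theta_{k+W})\le(W+1)\Lambda_K.$$
The analogous sum for $\{\mu_k\}$ is at most $CW\Lambda_K$, since $\mu_K\ge\theta_K$. Thus at most $CW\Lambda_K\le C\Lambda_K^2K^a$ indices in $(K/2,K]$ are not calm.

By Lemmas 3.1 and 3.2 and the boundedness of $f$ over $\mathcal B$,
$$\sum_{K/2<t\le K}\alpha_t\mathbb E[Q_t+D_t]\le C(1+\alpha_KK^{1/2})\le C.$$
Each $t$ belongs to at most $W$ of the windows $\{k,\dots,k+W-1\}$. Hence (4) and Doob's inequality yield
$$\sum_{k\text{ calm}}\mathbb E\max_{k\le j\le k+W}\|x_j-x_k\|^2\le CW^2\alpha_K+CKW\alpha_K^2\le C\Lambda_K^2K^a.$$
By Lemma 3.3, the $k$th term on the left is at least $\delta^2c_0\Lambda_K^{-c_1}\mathbb P[\chi(x_k)\ge\epsilon]$. The conclusion follows. ∎

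### 3.3 Almost-Sure Convergence

We now consider sequences with $\Lambda_k=k^{o(1)}$. For analytic objectives we use the Łojasiewicz gradient inequality [12]: if $F$ is real analytic near $\bar w$, then there exist $\beta\in(0,1)$ and $C$ such that
$$|F(w)-F(\bar w)|^\beta\le C\|\nabla F(w)\|$$
for all $w$ near $\bar w$. Its use in the analysis of stochastic gradient methods is well established; see, e.g., [14].

**Theorem 3.5.** Suppose that $\Lambda_k=k^{o(1)}$. Then the following hold almost surely.

(a) The sequence $\{f(x_k)\}$ converges, and for every $\epsilon>0$,
$$\#\{k\le K:\chi(x_k)\ge\epsilon\}\le K^{a+o(1)}.$$

(b) If $f$ is convex over $\mathcal B$, or real analytic on an open set containing $\mathcal B$, then $\chi(x_k)\to0$. In particular, every limit point of $\{x_k\}$ is a KKT point.

*Proof.* The count in (a) follows from Theorem 3.4, Markov's inequality, and the Borel–Cantelli lemma, applied along powers of two and for rational $\epsilon$.

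Fix $\eta\in(0,a-\frac12)$ with $\eta\le(1-a)/2$. By Lemmas 3.1 and 3.2 and summation over dyadic blocks,
$$\sum_kk^\eta\alpha_k\mathbb E\big[p_k+D_k+\alpha_k\|d_k\|^2\big]<\infty.\tag{11}$$
The martingales with increments $k^\eta\alpha_km_k$ and $k^\eta\alpha_k\nabla f(x_k)^Tm_k$ are bounded in $L^2$, so they converge. By summation by parts, the tails from index $k$ of the four series
$$\sum_t\alpha_tD_t,\qquad\sum_t\alpha_t^2\|d_t\|^2,\qquad\sum_t\alpha_tm_t,\qquad\sum_t\alpha_t\nabla f(x_t)^Tm_t$$
are almost surely $O(k^{-\eta})$.

Fix such a run. By (3), $f(x_k)$ is nonincreasing up to the terms of a convergent series. It therefore has a limit $f_\infty$, and
$$U_k:=\sum_{t\ge k}\alpha_tQ_t\le2(f(x_k)-f_\infty)+O(k^{-\eta}).\tag{12}$$
This completes (a).

If $f$ is convex, then (a) provides a subsequence converging to a minimizer. Thus $f_\infty=\min_{\mathcal B}f$, and all limit points are minimizers.

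Now let $f$ be analytic. Use the classical substitution $x_i(w):=l_i+(u_i-l_i)\sin^2w_i$, and put $F(w):=f(x(w))$. Then
$$\|\nabla F(w)\|^2=4\sum_i(x_i-l_i)(u_i-x_i)(\nabla_if(x))^2.$$
Write $x_k=x(w_k)$ with $w_k\in[0,\pi/2]^n$. Cover the compact set $\{w\in[0,\pi/2]^n:F(w)=f_\infty\}$ by finitely many neighborhoods on which the gradient inequality holds. This shows that $|f(x_k)-f_\infty|\le C\|\nabla F(w_k)\|$ for large $k$.

If $s$ is the smaller slack of $x_{k,i}$, then $h_{k,i}\le\lambda+2\mu_k/s^2$. Hence either $s\le\mu_k$ or $sh_{k,i}\le\lambda s+2\le C$. It follows that
$$|f(x_k)-f_\infty|\le C(Q_k+\mu_k)^{1/2}\quad\text{for large }k.$$
Since $U_1<\infty$, each interval $[k/2,k]$ contains an index $j$ with $Q_j=O(k^{a-1})$. By (12), $U_k\le U_j=O(k^{-\eta})$. Inequality (4) now gives
$$\max\{\|x_j-x_k\|^2:k\le j\le k+k^{a+\eta/2}\}=O(k^{-\eta/2}).$$
If $\chi(x_k)\ge2\epsilon$ for a sufficiently large $k$, then at least $k^{a+\eta/2}$ indices $j\le2k$ have $\chi(x_j)\ge\epsilon$. By (a), this can happen for only finitely many $k$. ∎

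The next result shows what a small barrier parameter achieves. Its proof uses the variable $y-\lambda s$, which is, up to sign, the usual dual coordinate of a Hessian metric [1]. Near an active bound this variable is approximately a moving average of the gradient estimates. A similar averaging lets dual averaging [8] and the normal-map method [13], which both use projections, identify active constraints in finitely many iterations.

**Theorem 3.6.** Suppose that $\Lambda_k=k^{o(1)}$ and $\mu_{k+1}/\mu_k=1-o(\alpha_k)$. Almost surely, if $\{x_k\}$ converges to some $\bar x$, then $\bar x$ is a KKT point and
$$\frac{|x_{k,i}-\bar x_i|}{\mu_k}\to\frac1{|\nabla_if(\bar x)|}\quad\text{for every }i\text{ with }\nabla_if(\bar x)\ne0.$$
If also $\nabla_if(\bar x)\neq0$ whenever $\bar x_i\in\{l_i,u_i\}$, then $\nabla f(x_k)-y_k+z_k\to0$ and only finitely many iterations are cut.

*Proof.* Call a sequence $\{e_k\}$ *negligible* if
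$$\max\Big\{\Big|\sum_{t=k}^je_t\Big|:\ j\ge k,\ \sum_{t=k}^j\alpha_t\le2\Big\}\to0\quad\text{as }k\to\infty.$$
Sequences that are $o(\alpha_k)$ or have a convergent sum are negligible.

We use a standard fact from stochastic approximation. If $\omega_k\in[0,1]$, the sequences $\{\omega_k-\alpha_k\}$ and $\{e_k\}$ are negligible, and
$$v_{k+1}=(1-\omega_k)v_k+\omega_k\bar g+e_k\tag{13}$$
for large $k$, then $v_k\to\bar g$. To see this, split the large indices into blocks over which $\sum\alpha_t\in[1,2]$. Over a late block, $\prod(1-\omega_t)\le\exp(-\frac12)$. Summation by parts shows that the terms $e_t$ contribute $o(1)$, uniformly within the block, and the fact follows. By comparison, "$\ge$" in (13) implies $\liminf v_k\ge\bar g$.

The point $\bar x$ is a KKT point by Theorem 3.5(a). By symmetry, consider $i$ with $\bar g:=\nabla_if(\bar x)>0$, and drop the index $i$. Then $s_k:=x_{k,i}-l_i\to0$ and $z_k\to0$. Define
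$$v_k:=y_k-\lambda s_k,\qquad\rho_k:=\frac{\mu_{k+1}}{\mu_k},\qquad\beta_k:=\frac{\lambda+\mu_k/s_k^2}{h_k}.$$
Here $\beta_k\in(0,1]$ is $\mathcal F_k$-measurable and $\beta_k\to1$. The relative step is
$$r_k:=\frac{s_{k+1}-s_k}{s_k}=\gamma_k\alpha_k\beta_k\frac{y_k-z_k-g_k}{y_k+\lambda s_k}.$$
Using $y_{k+1}=\rho_ky_k\big(1-r_k+r_k^2/(1+r_k)\big)$, we obtain
$$v_{k+1}=(1-\omega_k)v_k+\omega_k\bar g+e_k+\iota_ky_k,\tag{14}$$
where
$$\omega_k:=1-\rho_k(1-\gamma_k\alpha_k\beta_k),\qquad\iota_k:=\frac{\rho_kr_k^2}{1+r_k}\ge0,$$
$$e_k=\rho_k\gamma_k\alpha_k\beta_k(g_k-\nabla_if(x_k))+o(\alpha_k).$$

By (11), both $\sum\alpha_k(1-\gamma_k)$ and $\sum\alpha_kp_k$ are almost surely finite. The first fact makes $\{\omega_k-\alpha_k\}$ negligible. The leading term of $e_k$ is an increment of an $L^2$-bounded martingale plus a term of magnitude at most $\sigma\alpha_k\sqrt{p_k}$. The second fact and the Cauchy–Schwarz inequality therefore make $\{e_k\}$ negligible. Thus (14) gives $\liminf y_k=\liminf v_k\ge\bar g$.

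It follows that $|r_k|=O(\alpha_k(1+|g_k|))$. Since $\sum\alpha_k^2(1+g_k^2)<\infty$ almost surely, we get $\sum\iota_k<\infty$. For large $k$, put
$$P_k:=\prod_{j\ge k}\Big(1+\frac{\iota_j}{1-\omega_j}\Big),$$
which decreases to one. By (14),
$$P_{k+1}v_{k+1}=(1-\omega_k)P_kv_k+P_{k+1}(\omega_k\bar g+e_k+\lambda\iota_ks_k).$$
Bounded monotone factors preserve negligibility, so this recursion has the form (13). Hence $y_k\to\bar g$, which is the claimed limit.

The components of $(y_k,z_k)$ for inactive bounds tend to zero. Under the last hypothesis, it follows that $\nabla f(x_k)-y_k+z_k\to0$. Moreover, every component of $(y_k,z_k)$ has a finite limit that is at most $\kappa$. A cut in iteration $k$ makes a component of $(y_{k+1},z_{k+1})$ equal to $Y_{k+1}\ge\min\{k^{1/4},4\kappa\}$, so there are only finitely many cuts. ∎

For example, $\mu_k=\mu_1\exp(-(\log k)^2)$ and $\theta_{k-1}=k^{-1/4}\mu_k$, with $\mu_1\le\Delta/6$, satisfy all conditions of this section. If $f$ is strictly convex, then the iterates converge almost surely by Theorem 3.5(b). The strongly active variables then converge faster than any power of $k$.

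## 4 Obstacles for Faster Decay and for a Fraction-to-the-Boundary Rule

Both examples in this section use a two-point distribution. For $p\in(0,1)$, let $M:=(2-p)/p>1$, so that $pM-(1-p)=1$.

### 4.1 Faster Decay

We first show that the condition $\Lambda_k=k^{o(1)}$ cannot be relaxed to any positive power of $k$.

**Proposition 4.1.** Let $\alpha_k=\alpha_1k^{-a}$ with $a\in(\frac12,1)$, and let $\{\mu_k\}\searrow0$ and $\{\theta_k\}\searrow0$ satisfy $\theta_{k-1}\le\mu_k$. Suppose that, for some $A\ge1$ and $b>0$, one has $\mu_k\le A\mu_{k+1}$ for all $k$ and $\mu_k\le\exp(-k^b)$ for large $k$.

Apply Algorithm 1 to $f(x)=-x$ over $[0,1]$ from any $x_1\in\mathcal N(\theta_0)$. Use independent unbiased estimates that equal $-M$ with probability $p$ and equal $1$ otherwise. If $p\le2^{-4/b}$, then $\{x_k\}$ converges to the maximizer $0$ with positive probability. This probability tends to one as $p\to0$.

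*Proof.* Call $x_k$ *low* if $x_k\le\alpha_k/(4\lambda)$, and put $\zeta_k:=\alpha_kx_k/\mu_k=\alpha_k/y_k$. Choose $k_0$ so that, for $k\ge k_0$,
$$\alpha_k\le\min\{1,2\lambda\},\qquad8\mu_k\le\alpha_k,\qquad8A\mu_k/\alpha_k\le\alpha_k/(4\lambda).$$
We claim that, for $k\ge k_0$,
$$x_k\text{ is low and }g_k=1\quad\Longrightarrow\quad\zeta_{k+1}\le8A.\tag{15}$$
If $\zeta_k\le4$, then $h_kx_k\ge y_k$ gives $x_{k+1}\le(1+\alpha_k)x_k\le2x_k$, and (15) follows. If $\zeta_k>4$, then $y_k<\alpha_k/4$ and $x_k\le\frac12$, so
$$h_kx_k=\lambda x_k+y_k+\frac{\mu_kx_k}{(1-x_k)^2}\le\tfrac34\alpha_k\le\alpha_kq_k.$$
The full step would reach or cross zero. Hence $x_{k+1}=\theta_k\le\mu_{k+1}$, and (15) holds again.

If $g_k=-M$, then $h_kx_k\ge y_k$ gives $x_{k+1}\le x_k(2+M\zeta_k)$. Thus $\zeta_{k+1}\le A\zeta_k(2+M\zeta_k)$, and $w_k:=AM(1+\zeta_k)$ satisfies $w_{k+1}\le w_k^2$.

Let $r_k$ be the number of consecutive negative samples immediately before iteration $k$, and let $Z:=9A^2M$. Suppose that the last positive sample before iteration $k$ occurred at a low iterate with index at least $k_0$. Then the two preceding bounds give
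$$x_k\le\mu_kZ^{2^{r_k}}/\alpha_k.\tag{16}$$

Next consider the run in which all samples equal one. Suppose that its iterates are not low for any large $k$. Then $y_k\to0$, so the iterates are eventually nonincreasing and $h_k\to\lambda$. No late step is cut, since a cut would produce a low iterate. Each late step therefore decreases $x_k$ by at least $\alpha_k/(2\lambda)$, which contradicts $\sum\alpha_k=\infty$. By (15) and the choice of $k_0$, this run is low from some index onward.

We can thus choose $k_1\ge\max\{k_0,2\}$, independently of $p$, so that for $k\ge k_1$ this run is low and
$$\mu_k\exp(k^b/2)/\alpha_k\le\alpha_k/(4\lambda).$$
Let $k_2:=\max\{k_1,\lceil(2\log Z)^{2/b}\rceil\}$. Consider the event that $g_1=\dots=g_{k_2}=1$ and $2^{r_k}\le k^{b/2}$ for all $k>k_2$. On this event $Z^{2^{r_k}}\le\exp(k^b/2)$ for $k>k_2$. Induction with (16) shows that $x_k$ is low for all $k\ge k_2$, so $x_k\to0$.

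Given that the first $k_2$ samples are positive, the probability that $2^{r_k}>k^{b/2}$ is at most $p^{(b/2)\log_2k}\le k^{-2}$. The event therefore has probability at least
$$(1-p)^{k_2}(1-1/k_2)>0.$$
As $p\to0$, the index $k_2$ grows like $(\log(1/p))^{2/b}$, so this bound tends to one. ∎

**Remark 4.1.** This failure is caused by the noise, since with exact gradients $d_k>0$ whenever $x_k\le\frac12$. The scaled stationarity measure of [6] does not detect it. Indeed, on the event in the proof, (16) gives
$$\|\nabla f(x_k)-y_k+z_k\|_{H_k^{-1}}^2\le2x_k^2/\mu_k+2\mu_k\to0.$$

Combining Theorem 3.4 with Proposition 4.1 answers our question.

**Corollary 4.2.** Let $\alpha_k=\alpha_1k^{-a}$ with $a\in(\frac12,1)$. Let $\{\mu_k\}\searrow0$ satisfy $\mu_1\le\frac16$, $\mu_k=O(k^{-1/2})$, and $\sup_k\mu_k/\mu_{k+1}<\infty$. Set $\theta_{k-1}:=k^{-1/4}\mu_k$. Then the following are equivalent.

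(a) For every problem over a cube $[0,1]^n$ that satisfies Assumptions 2.1 and 2.2, Algorithm 1 yields $\liminf_k\chi(x_k)=0$ almost surely.

(b) $\displaystyle\liminf_{k\to\infty}\frac{\log\log(1/\mu_k)}{\log k}=0$.

*Proof.* The hypotheses give $\Lambda_K=O(\log(1/\mu_K))$. If (b) holds, then Theorem 3.4 shows for each $\epsilon\in(0,1]$ that
$$\frac1K\sum_{k\le K}\mathbb P[\chi(x_k)\ge\epsilon]\to0$$
along a subsequence of $K$. By Fatou's lemma, $\chi(x_k)<\epsilon$ infinitely often almost surely, which proves (a).

If (b) fails, then $\mu_k\le\exp(-k^b)$ for some $b>0$ and all large $k$. Proposition 4.1 then gives a problem for which $\chi(x_k)\to1$ with positive probability. ∎

### 4.2 A Fraction-to-the-Boundary Rule

One might attribute the results of Section 3 to the scaling alone. To test this, fix $\tau\in(0,1)$ and replace step 2 of Algorithm 1 by
$$\gamma_k\gets\max\{\gamma\in[0,1]:\text{each slack of }x_k+\gamma\alpha_kd_k\text{ is at least }\tau\text{ times its value at }x_k\}.\tag{17}$$
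A full step changes each slack by a fraction at most $\alpha_k(1+\kappa/(2\sqrt{\lambda\mu_k}))$. Thus, if the noise is bounded and $\mu_k/\alpha_k^2\to\infty$, rule (17) is eventually inactive.

For polynomially smaller barrier parameters, we show that the rule can stall the method. A deterministic failure of such step rules is known for infeasible methods with nonlinear equality constraints [15]. In the following example the problem is convex and all iterates are feasible.

**Proposition 4.3.** Let $\alpha_k=\alpha_1k^{-a}$ with $a\in(\frac12,1)$, and let $\{\mu_k\}\searrow0$ satisfy $\mu_k=O(k^{-b})$ for some $b>2a$. For any $\tau,\delta\in(0,1)$, there exist a convex quadratic problem with $n=2$, bounded unbiased gradient estimates, and a starting point such that the algorithm with rule (17) has
$$\mathbb P\big[\chi(x_k)\ge\tfrac34\text{ for all }k\big]\ge1-\delta.$$

*Proof.* Fix $\eta\in(0,b/2-a)$ and set $p:=\tau^{2/\eta}$. For $R\ge1$ chosen below, let
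$$\mathcal B:=[0,4R]\times[-5R,5R],\qquad f(s,t):=s-t+\frac{(s+t)^2}{2R}.$$
Write $x_k=(s_k,t_k)$ and $w_k:=(s_k+t_k)/R$, and start at $(2R,-2R)$.

In each iteration, toss an independent coin that shows heads with probability $p$. If $s_k>2R$, set $\xi_k:=1$. Otherwise, set $\xi_k:=M$ on heads and $\xi_k:=-1$ on tails. The estimate
$$g_k:=(w_k+\xi_k,\ w_k-\xi_k)$$
is bounded and unbiased.

By the definition of $d_k$, there is an $e>0$, independent of $R$, such that
$$|w_k|\le\tfrac14\ \text{ and every slack of }x_k\text{ is at least }\sqrt{\mu_k/e}\quad\Longrightarrow\quad\|\lambda d_k+g_k\|_\infty\le\tfrac18.\tag{18}$$
Indeed, these conditions give $h_{k,i}\in[\lambda,\lambda+2e]$, $\max\{y_{k,i},z_{k,i}\}\le\sqrt{\mu_1e}$, and $\|g_k\|_\infty\le M+\frac14$.

Choose an integer $k_0\ge1/\delta$ such that $k^{-\eta}\alpha_k/(2\lambda)\ge\sqrt{\mu_k/e}$ for all $k>k_0$. Then put
$$L:=\frac{\alpha_1(M+1)}{\lambda},\qquad R:=\max\Big\{1,\ \frac{k_0L}{1-\tau},\ \sqrt{\mu_1/e}\Big\}.$$
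Let $r_k$ be the number of consecutive heads immediately before iteration $k$. The choice of $p$ gives $\mathbb P[\tau^{r_k}<k^{-\eta}]\le k^{-2}$. Thus, with probability at least $1-\delta$, we have $\tau^{r_k}\ge k^{-\eta}$ for all $k>k_0$. On this event we prove by induction that
$$|w_k|\le\tfrac14\quad\text{and}\quad\max\Big\{\frac{\tau^{r_k}\alpha_k}{2\lambda},\ 2R-(k-1)L\Big\}\le s_k\le3R.\tag{19}$$

This holds for $k=1$. Given (19), the three slacks other than $s_k$ are at least $R$. Also, $s_k\ge R$ if $k\le k_0$, and $s_k\ge\sqrt{\mu_k/e}$ if $k>k_0$. Hence (18) applies, and $\alpha_k\|d_k\|_\infty\le L\le(1-\tau)R$. In particular, $s_{k+1}\ge2R-kL$.

With $\omega:=2\gamma_k\alpha_k/(\lambda R)\in[0,1]$, we obtain
$$|w_{k+1}|\le(1-\omega)|w_k|+\omega/8\le\tfrac14.$$
If $s_k>2R$, then $d_{k,1}<0$ and $s_{k+1}\in[R,3R]$, which suffices since $R\ge\alpha_1/(2\lambda)$. If $s_k\le2R$, then $s_{k+1}\le3R$, and there are two cases:

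- On heads, rule (17) gives $s_{k+1}\ge\tau s_k$.
- On tails, $\lambda d_{k,1}\ge\frac58$ and no slack blocks, so $s_{k+1}\ge\alpha_k/(2\lambda)$.

This proves (19). Consequently $\nabla_2f(x_k)=w_k-1\le-\frac34$, while the upper slack of $t_k$ is at least one. Thus $\chi(x_k)\ge\frac34$ for all $k$. ∎

On the same problem, with the same step sizes, barrier parameters, and scaling, Algorithm 1 converges almost surely to the solution whenever its parameters satisfy the conditions of Theorem 3.5. The two rules differ in where a cut leaves the iterate. Rule (17) leaves it where $H_k$ is close to $\lambda I$, so the same bound can block again immediately. The neighborhood rule moves it all the way to the margin $\theta_k$, where the barrier Hessian holds it for many iterations.

## 5 Conclusion

With barrier-Hessian scaling, the inner neighborhoods of [6] remove the need to keep the barrier parameter above any power of the step size. The restriction that remains is doubly logarithmic and sharp, and it comes from the time needed to leave an incorrectly identified bound. A fixed fraction-to-the-boundary rule does not share this property.

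We leave open whether Theorem 3.5(b) holds for every smooth objective, and whether Lemma 3.1 has an analogue for general polyhedra, where the scaling couples the slacks.

## References

[1] F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*, 43(2):477–501, 2004.

[2] P. Carbonetto, M. Schmidt, and N. de Freitas. An interior-point stochastic approximation method and an L1-regularized delta rule. In *Advances in Neural Information Processing Systems 21*, 2008.

[3] H. Chen, J. Li, and A. M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073.

[4] F. E. Curtis, X. Jiang, and Q. Wang. Single-loop deterministic and stochastic interior-point algorithms for nonlinearly constrained optimization. arXiv:2408.16186.

[5] F. E. Curtis, Z. Khatti, and D. P. Robinson. A retrospective-approximation interior-point method. arXiv:2610.38857.

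[6] F. E. Curtis, V. Kungurtsev, D. P. Robinson, and Q. Wang. A stochastic-gradient-based interior-point algorithm for solving smooth bound-constrained optimization problems. arXiv:2304.14907.

[7] K. Ding and K.-C. Toh. On exploration of an interior mirror descent flow for stochastic nonconvex constrained problem. arXiv:2507.15264.

[8] J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. arXiv:1612.05612.

[9] Y. Fang, J. Kim, S. Na, J. Demmel, and J. Lavaei. A trust-region interior-point stochastic sequential quadratic programming method. arXiv:2603.10230.

[10] Y. Fang, S. Na, J. Demmel, and J. Lavaei. Trust-region interior-point stochastic sequential quadratic programming for expectation constrained optimization with heavy-tailed noise. arXiv:2612.29905.

[11] C. He and Z. Deng. Stochastic interior-point methods for smooth conic optimization with applications. arXiv:2412.12987.

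[12] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, Paris, 1963.

[13] J. Qiu, L. Jiang, and A. Milzarek. A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828.

[14] V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 125(5):1715–1755, 2015.

[15] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.*, 88(3):565–574, 2000.
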